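# Causal Inference for Hidden Outcomes Without Measurement Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing estimators of the effect of a treatment on a hidden outcome must learn how the outcome's proxies depend on treatment and confounders. We ask whether this step can be removed when units arrive in small strata. The baseline risk and every measurement law may differ arbitrarily across strata, and treatment may affect the proxies directly. For a binary outcome with three proxies, we show that identifying a common effect takes exactly twelve treated and twelve control units per stratum. The threshold is eight per arm with four or five proxies, and six with six or more. A closed-form estimator is $\sqrt n$-consistent at every fixed law and attains the minimax rate, which is $n^{-1/4}$. We also treat an outcome with $R$ categories whose law is the same in all strata. With at least four proxies, $m$ units generically reveal the first $m-R$ elementary symmetric functions of the category probabilities, and locally nothing else.

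## 1. Introduction

Guo, Ghassami, Shpitser and Ogburn (2026a) identify causal effects on an outcome $Y$ that is never observed. They use three proxies that are independent given $Y$, treatment $A$ and confounders $C$, and they allow each proxy to depend on $(A,C)$. Their estimator is consistent if any one of six sets of nuisance functions is correct. Each set contains two of the three measurement matrices, so their result says nothing when all the measurement models are wrong.

Often these matrices cannot be learned at all. Suppose $C$ is a clinic, a village, or a panel of annotators, and is shared by only a few units. Each new stratum then brings its own baseline risk and error rates. With an observed outcome, one treated and one control unit per stratum identify a common risk difference. We ask whether any fixed number of units suffices when the outcome is hidden.

We find the exact number for a binary outcome and any number of proxies (Theorem 3.1). Below it, an interval of effects fits the same observed law, even when the proxies are very accurate. At or above it, there is an estimating function that contains no nuisance function. We give its limit distribution and the minimax rate (Theorems 4.1 and 4.2). For outcomes with more categories, we determine what each additional unit reveals (Theorem 3.2).

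## 2. Background

### 2.1. Stratified Hidden Outcome Model

We observe $n$ strata. Each has an unrecorded characteristic $C$ and contains $m_a$ units in arm $a\in\{0,1\}$. Each unit has a hidden outcome $Y$ and observed proxies $X_1,\dots,X_K$, with $K\ge3$. We write $O$ for all the proxies of one stratum and $\mathbb P_n$ for the average over strata.

**Assumption 1 (Sampling).** Strata are independent and identically distributed. Given $C$, the units of a stratum are independent, and units in the same arm have the same law. The outcome in arm $a$ has the law of $Y(a)\mid C$.

The last clause follows from consistency and conditional ignorability. We condition on $(m_0,m_1)$ throughout. If treatment assignment depends on $C$, the results apply to each value of $(m_0,m_1)$ separately.

**Assumption 2 (Conditional Independence).** $X_1,\dots,X_K$ are mutually independent given $(Y,A,C)$.

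The target is $\psi=\mathbb E[Y(1)]-\mathbb E[Y(0)]$. A parameter is *identified* if the law of $O$ determines it.

### 2.2. Related Work

Identification from three proxies goes back to Lazarsfeld and Henry (1968) and Kruskal (1977); see also Allman, Matias and Rhodes (2009). Zhou and Tchetgen Tchetgen (2024) developed semiparametric estimation for hidden treatments. Guo et al. (2026b) extend the approach to general functionals, and Egami and Shin (2026) to more than three proxies. All these estimators need consistent estimates of conditional measurement laws. Such estimates do not exist in our setting.

Ours is an incidental parameter problem (Neyman and Scott, 1948), and is the hidden-outcome counterpart of the problem of Mantel and Haenszel (1959). Seeking functions with mean zero at every nuisance value is the functional differencing of Bonhomme (2012). Lemma 1, which turns the absence of such functions into nonidentification, is a version of the convexity argument of Chamberlain (2010).

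Several algebraic ingredients are also known.

- The three-proxy moment identities in Appendix A are classical. They involve Cayley's hyperdeterminant, used as a Markov invariant by Sumner et al. (2008).
- Raicu (2012) decomposed the coordinate ring of the two-class model. The degree count in Lemma 2, which we prove directly, agrees with his multiplicities.
- Kong (2020) used determinants over finitely many tasks so that unknown reporting matrices enter only through a scalar factor. Appendix D applies this device to overlapping sets of units.

We have not found the thresholds, the minimax rate, or the characterization in Theorem 3.2 in earlier work.

## 3. Identification

### 3.1. Binary Outcomes

Let $Y\in\{0,1\}$ and $\pi_a(C)=p(Y=1\mid A=a,C)$. We usually suppress the argument $C$.

**Assumption 3 (Relevance).** Each proxy takes values in $[0,1]$, and
$$\mathbb E[X_j\mid Y,A=a,C]=\alpha_{aj}(C)+\Delta_{aj}(C)\,Y,\qquad \Delta_{aj}(C)>0 .$$

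**Assumption 4 (Common Effect).** $\pi_1(C)-\pi_0(C)=\psi$.

**Assumption 5 (Minority Outcome).** $0<\pi_a(C)<1/2$ for $a=0,1$.

Any proxy can be replaced by a bounded score of it. Assumption 5 is not made by Guo et al. (2026a). We use it to choose among at most four candidate values of $\psi$.

For binary proxies, the law of $O$ given $C$ is determined by $\psi$ and the $4K+1$ nuisance parameters $\eta=(\pi_0,\alpha,\Delta)$. Let $G$ be the unknown law of $\eta$. We call $G$ *diffuse* if its support is compact, has nonempty interior, and lies in the interior of the region that the assumptions allow. The uniform law on any small box in that interior is an example. Define
$$N_\kappa(K)=2\kappa+2\left\lceil\frac{2\kappa}{K-2}\right\rceil,\qquad\kappa=1,2 .$$

**Theorem 3.1 (Exact Stratum Size).** *Suppose Assumptions 1–5 hold, and let $m=\min(m_0,m_1)$.*

*(i) If $m\ge N_2(K)$, then $\psi$ is identified. If $m\ge N_1(K)$, then its sign is identified, including whether it is zero.*

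*(ii) Let the proxies be binary and let $G$ be diffuse. Suppose that either $\psi\ne0$ and $m<N_2(K)$, or $\psi=0$ and $m<N_1(K)$. Then for every $\psi'$ near $\psi$ there is a law $G'$, with the same support as $G$, such that $(\psi',G')$ and $(\psi,G)$ give the same law of $O$.*

| Number of proxies | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|
| Units per arm for the sign | 6 | 4 | 4 | 4 |
| Units per arm for the effect | 12 | 8 | 8 | 6 |

One arm cannot compensate for the other. With three proxies, eleven treated units are too few however many controls the stratum holds. Counterexamples with continuous proxies follow by passing each binary proxy through a fixed noisy channel.

Appendix B proves part (ii). Part (i) rests on the next result, proved in Appendix A. Write $t_a=\pi_a(1-\pi_a)$.

**Proposition 1.** *Let $\kappa\in\{1,2\}$ and $m_a\ge N_\kappa(K)$. There are known bounded functions $U_{a0},\dots,U_{a\kappa}$ of the proxies in arm $a$, symmetric in the units, such that*
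$$\mathbb E[U_{ak}\mid C]=w_a\,t_a^{\,k},\qquad k=0,\dots,\kappa .$$
*Here $w_a>0$ is a monomial in $t_a$ and the $\Delta_{aj}$.*

Take $\kappa=2$ and define
$$\begin{aligned}
S_0&=U_{00}U_{10}, & S_2&=S_0-2U_{01}U_{10}-2U_{00}U_{11},\\
S_1&=U_{00}U_{11}-U_{01}U_{10}, & S_3&=U_{02}U_{10}-2U_{01}U_{11}+U_{00}U_{12}.
\end{aligned}$$
Let $w=w_0w_1$ and $s=1-\pi_0-\pi_1$. We have $t_1-t_0=\psi s$ and $1-2t_0-2t_1=\psi^2+s^2$. Since the arms are independent given $C$,
$$\mathbb E[(S_0,S_1,S_2,S_3)\mid C]=w\,\big(1,\ \psi s,\ \psi^2+s^2,\ \psi^2s^2\big).\tag{1}$$

Put $(\ell,u,v)=\mathbb E[(S_1,S_2,S_3)]/\mathbb E[S_0]$ and $\mathbb E_w[\,\cdot\,]=\mathbb E[w\,\cdot\,]/\mathbb E[w]$. By (1), the roots of $z^2-uz+v$ are $\psi^2$ and $\mathbb E_w[s^2]$. Assumption 5 gives $s>|\psi|$, so
$$\psi=\operatorname{sgn}(\ell)\sqrt\lambda,\qquad \lambda=\tfrac12\big(u-\sqrt{u^2-4v}\,\big).\tag{2}$$
The statistic $S_1$ can already be formed with $\kappa=1$, and its mean has the sign of $\psi$. This proves part (i).

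Appendix C treats three variations of the model.

**Proposition 2.**

*(i) Theorem 3.1 holds with the same thresholds if the common risk difference is replaced by a common log odds ratio.*

*(ii) If Assumption 4 is dropped, no fixed $(K,m_0,m_1)$ identifies the average effect.*

*(iii) If $\alpha_{aj}$ and $\Delta_{aj}$ do not depend on $a$, then three proxies and three units per arm identify the common risk difference.*

Part (iii) shows that direct effects of treatment on the proxies are costly in small strata. Allowing them raises the requirement from at most three units per arm to twelve.

### 3.2. Outcomes with Finite Support

Now let $Y$ take known values $y_1<\dots<y_R$, with $R\ge2$. We consider strata that affect only the measurement, as when trial participants are sent to rating panels at random.

**Assumption 6 (Common Outcome Law).** For each $a$, the probabilities $p(Y=y_r\mid A=a,C)$ are positive and do not depend on $C$.

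Following Guo et al. (2026a), choose a vector $q_j(X_j)$ of $R$ bounded basis functions for each proxy. Let $\mathbf M_j(a,C)$ be the matrix with columns $\mathbb E[q_j(X_j)\mid y_r,a,C]$.

**Assumption 7 (Orientation).** Every $\det\mathbf M_j(a,C)$ is positive, and the second row of $\mathbf M_1(a,C)$ is strictly increasing.

With a polynomial basis, this holds for bounded location-shift proxies with increasing means. It also holds for sufficiently accurate $R$-level proxies. For $R$-level proxies, $G$ denotes the joint law of the misclassification tables.

Fix an arm $a$ and let $\pi$ be its vector of outcome probabilities. Let $e_k(\pi)$ be the $k$th elementary symmetric function, so that $e_0=e_1=1$.

**Theorem 3.2 (What Each Unit Reveals).** *Suppose Assumptions 1, 2, 6 and 7 hold.*

*(i) If $K\ge4$, then $e_k(\pi)$ is identified for every $k\le\min(m_a-R,R)$. If also $m_a\ge2R$ and the entries of $\pi$ are distinct, then $\pi$ is identified together with its labels.*

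*(ii) Let $K$ be arbitrary, let the proxies have $R$ levels, let $G$ be diffuse, and let $m_a<2R$. The following holds for all $\pi$ outside a proper algebraic subset of the simplex. Every $\pi'$ near $\pi$ that satisfies*
$$e_k(\pi')=e_k(\pi)\qquad\text{for all }k\le m_a-R$$
*gives the same law of $O$, under some $G'$ with the same support as $G$. Moreover, $\psi$ is not identified.*

*(iii) If $K=3$ and the entries of $\pi$ are distinct, then $m_a\ge3R(R-1)+1$ identifies $\pi$.*

Thus, with four or more proxies, the first $R+1$ units generically place no local restriction on $\pi$. Each further unit removes exactly one dimension, until $2R$ units determine $\pi$. A fifth proxy changes none of these counts. The proof is in Appendix D.

## 4. Estimation of Causal Effects

### 4.1. Estimator Construction

When Theorem 3.2 identifies $\pi$, it does so through a locally smooth function of finitely many means. The plug-in estimator is therefore $\sqrt n$-consistent and asymptotically normal. The setting of Section 3.1 is less regular, and we study it from here on.

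By (1), the function
$$\phi(O;\psi)=\psi^4S_0-\psi^2S_2+S_3$$
has mean zero given $C$, whatever the nuisance parameters are. Let $\hat\ell,\hat u,\hat v,\hat\lambda$ be the sample versions of the quantities in (2), and define
$$\hat\psi=\operatorname{sgn}(\hat\ell)\,\min\Big\{\sqrt{\max(\hat\lambda,0)},\ \ 2|\hat\ell/\hat u|,\ \ 1\Big\}.$$
Set $\hat\psi=0$ if this is undefined. The second term in the minimum makes the estimator $\sqrt n$-consistent at $\psi=0$. There is no tuning parameter.

### 4.2. Estimator Properties

**Theorem 4.1 (Asymptotic Normality and Efficiency).** *Suppose Assumptions 1–5 hold, $\min(m_0,m_1)\ge N_2(K)$, and $\psi\ne0$. Then*
$$\sqrt n(\hat\psi-\psi)\ \overset d\longrightarrow\ \mathcal N\left(0,\ \frac{\mathbb E[\phi^2(O;\psi)]}{4\psi^2\,\{\mathbb E[w(s^2-\psi^2)]\}^2}\right).$$
*Suppose further that there are three binary proxies and $m_0=m_1=12$. Then, up to scale, $\phi$ is the only function that is symmetric within arms and has mean zero for every $\eta$. In this case $\hat\psi$ is semiparametrically efficient at every diffuse $G$.*

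For uniform statements, fix $\epsilon\in(0,1/4)$. Let $\mathcal M$ be the set of laws that satisfy Assumptions 1–5 with $\Delta_{aj}\ge\epsilon$ and $\epsilon\le\pi_a\le1/2-\epsilon$. Implied constants depend only on $(\epsilon,K,m_0,m_1)$.

**Theorem 4.2 (Minimax Rate).** *Fix any $K\ge3$ and $m_0,m_1\ge N_2(K)$. Uniformly over $\mathcal M$,*
$$\mathbb E|\hat\psi-\psi|\ \lesssim\ n^{-1/2}+\min\Big\{|\psi|,\ \frac1{|\psi|\sqrt n}\Big\}.$$
*Conversely, there is $x_0>0$ such that, for all $n$ and all $0<x\le x_0$,*
$$\inf_{\tilde\psi}\ \sup_{\mathcal M:\ x\le\psi\le2x}\mathbb E|\tilde\psi-\psi|\ \gtrsim\ \min\Big\{x,\ \frac1{x\sqrt n}\Big\}.$$
*In particular, the minimax risk over $\mathcal M$ has exact order $n^{-1/4}$.*

Appendices E and F prove these theorems.

The sample mean of the bounded statistic $S_1$ detects an effect, and its sign, once $|\psi|\gg n^{-1/2}$. Estimating the effect with uniformly small relative error requires $|\psi|\gg n^{-1/4}$. The rate $n^{-1/4}$ is familiar from mixtures whose components merge (Chen, 1995). Here the latent classes stay well separated. The slow rate arises because a change in $G$ can rescale the first-order signal of a small effect without changing the null law.

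## 5. Conclusion

An effect on a hidden outcome can be estimated with no model for the measurement laws, the baseline risk, or the propensity score. The price is a common effect and a minimum number of units in each arm of a stratum. We have determined this number for binary outcomes. We have also determined it for categorical outcomes with a common law and at least four proxies.

Three questions remain. For three proxies and general $R$, we know only that the threshold lies between $2R$ and $3R(R-1)+1$. We have not treated categorical outcomes whose baseline law varies across strata. Finally, our statistics have high degree, so their variance may be large when the proxies are weak, and we have not studied their finite-sample behavior.

## Appendix A. Proof of Proposition 1

Fix an arm and condition on $C$. A polynomial of degree at most $m$ in the moments of one unit is the mean of a known function of $m$ units. To obtain that function, evaluate the factors of each monomial on different units, then average over permutations of the units. So it suffices to exhibit suitable polynomials.

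For a set $J$ of proxies, put $\Delta_J=\prod_{j\in J}\Delta_j$ and
$$c_J=\mathbb E\prod_{j\in J}(X_j-\mathbb EX_j),\qquad b_J=\tfrac12\,\mathbb E\prod_{j\in J}(X_j-X_j'),$$
where $X'$ belongs to a second unit. These have degrees at most $|J|$ and $2$. Assumption 2 gives
$$c_{jk}=t\Delta_j\Delta_k,\qquad c_{123}=t(1-2\pi)\Delta_{123},\qquad b_J=t\Delta_J\quad(|J|=2,4,6).$$

For $K=3$, let $D_1=c_{12}c_{13}c_{23}$ and $D_0=c_{123}^2+4D_1$. Both have degree at most 6. Since $(1-2\pi)^2=1-4t$, we get $D_0=t^2\Delta_{123}^2$ and $D_1=tD_0$.

For $K\ge4$, let $D_0=b_{1234}$ and $D_1=b_{12}b_{34}=tD_0$. Both have degree at most 4.

For $\kappa=1$, use $(D_0,D_1)$. For $\kappa=2$ and $K\le5$, use $(D_0^2,D_0D_1,D_1^2)$, which has degree at most 12 or 8. For $\kappa=2$ and $K\ge6$, use
$$(b_{123456},\ b_{1234}b_{56},\ b_{12}b_{34}b_{56})=t\Delta_{123456}\,(1,t,t^2),$$
which has degree at most 6. ∎

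## Appendix B. Proof of Theorem 3.1(ii)

**Lemma 1.** *Let $p(\theta,\eta)$ be a probability vector on a finite set, continuous in $(\theta,\eta)$. Let $G$ have compact support, and let $L(\theta)$ be the span of $\{p(\theta,\eta):\eta\in\operatorname{supp}G\}$. If $\theta'$ is close enough to $\theta$ and $L(\theta')\subseteq L(\theta)$, there is a law $G'$ equivalent to $G$ with*
$$\int p(\theta',\eta)\,dG'=\int p(\theta,\eta)\,dG .$$

*Proof.* The matrix $\Sigma(\theta')=\int p(\theta',\eta)p(\theta',\eta)^\top dG$ maps $L(\theta)$ into itself. It is positive definite on that space at $\theta'=\theta$, and hence uniformly so nearby. Let $\delta=\int\{p(\theta,\eta)-p(\theta',\eta)\}\,dG$, which lies in $L(\theta)$, and set
$$dG'=\{1+p(\theta',\eta)^\top\Sigma(\theta')^{-1}\delta\}\,dG .\tag{3}$$
This satisfies the required equation. Summing the coordinates of that equation shows that $G'$ has mass one. Its density tends uniformly to one as $\theta'\to\theta$. ∎

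With binary proxies, every function $f(O)$ is a polynomial of degree at most one in each variable $x_{aij}$, indexed by arm, unit and proxy. By Assumption 2, its conditional mean is
$$F_f(\pi_0,\pi_1,\alpha,\Delta)=\mathbb E\,f\big((\alpha_{aj}+\Delta_{aj}Y_{ai})_{a,i,j}\big),$$
where the $Y_{ai}$ are independent Bernoulli$(\pi_a)$. This is a polynomial. It is unchanged by relabeling the outcome in either arm:
$$(\pi_a,\alpha_a,\Delta_a)\mapsto(1-\pi_a,\ \alpha_a+\Delta_a,\ -\Delta_a).\tag{4}$$

**Lemma 2.** *Suppose $F_f$ is a nonzero polynomial that vanishes whenever $\pi_1=\pi_0+\psi$. Let $\kappa=2$ if $\psi\neq0$, and $\kappa=1$ if $\psi=0$. Then $\min(m_0,m_1)\ge N_\kappa(K)$.*

*Proof.* We have $\partial F_f/\partial\alpha_{aj}=F_{f'}$ with $f'=\sum_i\partial f/\partial x_{aij}$. This derivative also vanishes when $\pi_1=\pi_0+\psi$. By passing to a nonzero derivative of maximal order, we may assume that $F_f$ does not depend on $\alpha$.

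Choose a monomial $\prod_{a,j}\Delta_{aj}^{d_{aj}}$ whose coefficient $g(\pi_0,\pi_1)$ in $F_f$ is nonzero. Then $g(\pi_0,\pi_0+\psi)=0$. By (4),
$$g(1-\pi_0,\pi_1)=\pm g(\pi_0,\pi_1),\qquad g(\pi_0,1-\pi_1)=\pm g(\pi_0,\pi_1).\tag{5}$$

Now compute $g$ at $\alpha=0$, and let $d=\max_jd_{1j}$. A monomial of $f$ contributes to $g$ only if it uses proxy $j$ on exactly $d_{1j}$ treated units, for every $j$. If it involves $k$ treated units in all, it contributes a multiple of $\pi_1^k$, and
$$d\le k\le\min(m_1,Kd).$$
So $g(\pi_0,\cdot)$ has degree at most $\min(m_1,Kd)$ and a zero of order at least $d$ at $0$. By (5), it has a zero of order at least $d$ at $1$, and it vanishes at
$$\pi_0+\psi,\qquad 1-\pi_0-\psi,\qquad 1-\pi_0+\psi,\qquad \pi_0-\psi .$$

For all but finitely many $\pi_0$, these are $2\kappa$ distinct numbers other than $0$ and $1$, and $g(\pi_0,\cdot)$ is nonzero. Therefore
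$$2d+2\kappa\le\min(m_1,Kd).$$
This forces $d\ge\lceil2\kappa/(K-2)\rceil$, and then $m_1\ge N_\kappa(K)$. Exchanging the arms gives the same bound on $m_0$. ∎

To prove the theorem, take $\theta=\psi$ in Lemma 1 and let $f$ be orthogonal to $L(\psi)$. The support of $G$ has nonempty interior, so $F_f$ vanishes on the whole hyperplane $\pi_1=\pi_0+\psi$. Below the threshold, Lemma 2 gives $F_f\equiv0$. Hence $f$ is orthogonal to every $L(\psi')$. Thus $L(\psi')\subseteq L(\psi)$, and Lemma 1 applies. For $\psi'$ near $\psi$, the assumptions still hold on the support of $G$. ∎

## Appendix C. Proof of Proposition 2

*(i)* Let $\zeta_a=\operatorname{logit}\pi_a$, and let $\theta=\zeta_1-\zeta_0$ be constant. In Lemma 2 the four roots now have logits $\pm\zeta_0\pm\theta$. The count, and hence necessity, is unchanged.

For sufficiency, put
$$z_a=2\cosh\zeta_a=1/t_a-2,\qquad \tau=2\cosh\theta,\qquad \tau'=2\cosh(\zeta_0+\zeta_1).$$
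Then $\tau+\tau'=z_0z_1$ and $\tau\tau'=z_0^2+z_1^2-4$. After multiplication by $t_0^2t_1^2$, both are polynomials of degree at most two in each $t_a$. Proposition 1 therefore identifies the sum and product of $\tau$ and the $wt_0^2t_1^2$-weighted mean of $\tau'$. Both logits are negative, so $\tau'>\tau$, which identifies $|\theta|$. The sign of $\theta$ is that of $\mathbb E[S_1]$.

*(ii)* Take binary proxies and a diffuse law $G$ for $(\pi_0,\pi_1,\alpha,\Delta)$. Applying (4) in both arms fixes every $F_f$ and negates $\pi_1-\pi_0$. So $\pi_1-\pi_0$ lies outside the finite-dimensional space of the $F_f$, which contains the constants. Let $h\ne0$ be its residual after $L^2(G)$ projection onto that space. For small $\delta$, the law $(1+\delta h)\,dG$ leaves the law of $O$ unchanged. It changes the average effect by $\delta\int h^2dG$.

*(iii)* Form the product over $j=1,2,3$ of a treated-minus-control difference in proxy $j$. If one pair of units is used for all three proxies, the mean is $\psi\,\mathbb E[\Delta_{123}]$, because the difference of two binary outcomes equals its cube. If three disjoint pairs are used, the mean is $\psi^3\,\mathbb E[\Delta_{123}]$. These two numbers determine $\psi$. ∎

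## Appendix D. Proof of Theorem 3.2

### D.1. Part (i)

For an ordered set $B$ of $R$ units, let $d_j(B)$ be the determinant of the matrix with columns $q_j(X_{ij})$, $i\in B$. Given $C$ and the outcomes, its mean is $\varepsilon(B)\det\mathbf M_j$. Here $\varepsilon(B)$ is $\pm1$ if the outcomes in $B$ are all different, and $0$ otherwise. It does not depend on $j$.

Let $B$ and $B'$ share exactly $R-k$ units, so that $R+k$ units are used. Put
$$V_k=\frac{d_1(B)\,d_2(B)\,d_3(B')\,d_4(B')}{(R-k)!\,(k!)^2}.$$
Fix a set $J$ of $k$ categories. The probability that $B$ and $B'$ each contain every category, with $J$ the categories outside the overlap, is
$$(R-k)!\,(k!)^2\,e_R(\pi)\prod_{r\in J}\pi_r .$$
Summing over $J$ gives
$$\mathbb E[V_k\mid C]=\omega\,e_k(\pi),\qquad \omega=e_R(\pi)\prod_{j=1}^4\det\mathbf M_j>0 .$$
Hence $e_k(\pi)=\mathbb E[V_k]/\mathbb E[V_0]$. With $2R$ units, this determines the unordered entries of $\pi$.

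To recover the labels, let $(\mu_r)$ be the second row of $\mathbf M_1$. The statistic $V_k$ does not use proxy 1 on $B'\setminus B$. The same calculation gives, for $k=1,\dots,R$,
$$\mathbb E\Big[V_k\sum_{i\in B'\setminus B}q_{1,2}(X_{i1})\Big]=\sum_r\pi_r\,\frac{\partial e_k}{\partial\pi_r}\,\mathbb E[\omega\mu_r].$$
The Jacobian of $(e_1,\dots,e_R)$ is invertible when the entries of $\pi$ are distinct. So the number $\mathbb E[\omega\mu_r]$ attached to each entry is identified. These numbers increase strictly with $r$, which fixes the labels. ∎

### D.2. Part (ii)

Let $\mathcal A$ be the affine space of signed measures of mass one on the sample space of one unit. Let $\mathcal Q\subset\mathcal A$ consist of the products of $K$ signed marginals, each of mass one. The set $\mathcal Q$ is a polynomial image of an affine space. It contains the point masses, so it affinely spans $\mathcal A$. The means of functions of $m$ independent units are exactly the polynomials of degree at most $m$ on $\mathcal A$.

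Fix an integer $\kappa\ge1$. For $r\ge\kappa$, let
$$H_r=\Big\{z\in\mathbb R^r:\sum_iz_i=1\Big\},\qquad \gamma(z)=(e_2(z),\dots,e_\kappa(z)),$$
$$\mathcal I_r(z)=\Big\{T:\ \deg T\le r+\kappa,\ \ T\Big(\sum_iz_iQ_i\Big)=0\ \text{ for all }Q_1,\dots,Q_r\in\mathcal Q\Big\}.$$
We say *generic* for "outside a proper algebraic subset".

**Lemma 3.** *For generic $z\in H_r$, we have $\mathcal I_r(z)\subseteq\mathcal I_r(z')$ for every $z'\in H_r$ with $\gamma(z')=\gamma(z)$.*

The proof lets one weight tend to zero. In the spirit of Terracini's lemma, equations become double zeros in the limit, and their degree is too low to allow this.

*Proof.* **Step 1: reformulation.** The ring $\mathbb R[z_1,\dots,z_r]$ is free over $\mathbb R[e_1,\dots,e_r]$, with a basis of $r!$ monomials $\beta$ (Artin, 1944). So for $\deg T\le r+\kappa$ and $Q_1,\dots,Q_r\in\mathcal Q$, there is a unique expansion on $H_r$,
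$$F(z):=T\Big(\sum_iz_iQ_i\Big)=\sum_\beta g_\beta(e_2,\dots,e_r)\,\beta(z).\tag{6}$$
If $e_k$ is given weight $k$, each $g_\beta$ has weighted degree at most $r+\kappa$.

If $z$ has distinct entries, the square matrix $(\beta(\sigma z))_{\sigma,\beta}$, with rows indexed by permutations $\sigma$, is invertible. Indeed, polynomials interpolate any function on the orbit of $z$, and the $e_k$ are constant on that orbit.

For $\gamma\in\mathbb R^{\kappa-1}$, let $\mathcal J_r(\gamma)$ be the space of $T$ of degree at most $r+\kappa$ such that
$$g_\beta(\gamma,e_{\kappa+1},\dots,e_r)\equiv0\qquad\text{for all }\beta\text{ and all }Q_1,\dots,Q_r .$$
By (6), $\mathcal J_r(\gamma(z'))\subseteq\mathcal I_r(z')$ for every $z'$. It therefore suffices to prove
$$\mathcal I_r(z)=\mathcal J_r(\gamma(z))\quad\text{for generic }z\in H_r.\tag{7}$$

The spaces $\mathcal I_r(z)$ and $\mathcal J_r(\gamma)$ are kernels of matrices whose entries are polynomial in $z$ and in $\gamma$, respectively. Each has its smallest dimension at generic arguments. So (7) follows if equality holds at one $z$ at which $\dim\mathcal J_r(\gamma(z))$ is smallest.

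We use induction on $r$. Let $r=\kappa$ and $T\in\mathcal I_r(z)$. Permuting the $Q_i$ shows that $F(\sigma z)=0$ for all $\sigma$. If $z$ has distinct entries, every $g_\beta(\gamma(z))$ is then zero, and (7) holds.

**Step 2: degeneration.** Let $r>\kappa$. Choose $z^*\in H_{r-1}$ with distinct nonzero entries, such that (7) holds at $z^*$ and $\mathcal J_r$ has smallest dimension at $\gamma^*=\gamma(z^*)$. This is possible because $\gamma(H_{r-1})$ has nonempty interior.

Near $(z^*,0)$, the functions $(e_2,\dots,e_r)$ are coordinates on $H_r$. Varying only $e_r$, we obtain points $z^\nu\to(z^*,0)$ with $\gamma(z^\nu)=\gamma^*$ and $z_r^\nu\ne0$.

Suppose that $\mathcal I_r(z^\nu)\ne\mathcal J_r(\gamma^*)$ for every $\nu$. Fix an inner product on the polynomials of degree at most $r+\kappa$. Pick unit vectors $T_\nu\in\mathcal I_r(z^\nu)$ orthogonal to $\mathcal J_r(\gamma^*)$. A subsequence converges to a unit vector $T$ orthogonal to $\mathcal J_r(\gamma^*)$.

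For $Q,Q'\in\mathcal Q$ and $P_\nu=\sum_{i<r}z_i^\nu Q_i$, we have
$$\frac{T_\nu(P_\nu+z_r^\nu Q)-T_\nu(P_\nu+z_r^\nu Q')}{z_r^\nu}=0 .$$
In the limit, the directional derivative $\partial_{Q-Q'}T$ vanishes at $\sum_{i<r}z_i^*Q_i$. It has degree at most $r-1+\kappa$, so it lies in $\mathcal I_{r-1}(z^*)$. By induction, it lies in $\mathcal I_{r-1}(\rho)$ for every $\rho\in H_{r-1}$ with $\gamma(\rho)=\gamma^*$.

Thus the gradient of $T$ vanishes on the set $\{\sum_{i<r}\rho_iQ_i:Q_i\in\mathcal Q\}$. This set is a polynomial image of an affine space, so $T$ is constant on it. The constant is zero, because the set contains $\mathcal Q$, where every $T_\nu$ vanishes.

**Step 3: degree count.** We have shown that $F$ in (6) and its gradient along $H_r$ vanish at every permutation of $(\rho,0)$, for every such $\rho$. Invert the matrix $(\beta(\sigma z))$ near $(z^*,0)$. It follows that $g_\beta$ and $\partial g_\beta/\partial e_r$ vanish at $(\gamma^*,e_{\kappa+1},\dots,e_{r-1},0)$. This holds for an open set of the middle coordinates, and hence for all of their values.

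So $g_\beta(\gamma^*,\cdot)$ is divisible by $e_r^2$. That monomial has weight $2r>r+\kappa$, and therefore $g_\beta(\gamma^*,\cdot)\equiv0$. Hence $T\in\mathcal J_r(\gamma^*)$, a contradiction. Equality must hold at some $z^\nu$, which proves (7). ∎

Apply Lemma 3 with $r=R$ and $\kappa=\max(m_a-R,1)$. It shows that the span of the laws of the $m_a$ units under $\pi'$ is contained in their span under $\pi$. The span for a whole stratum is the tensor product of the spans for the two arms. Since the laws are polynomial in the tables, this span is unchanged when the tables are restricted to the support of $G$. Lemma 1 now gives the first assertion of part (ii).

For the second assertion, vary the constant term of $\chi(x)=\prod_r(x-\pi_r)$. This fixes $e_1,\dots,e_{R-1}$ and moves $\pi_r$ with velocity proportional to $1/\chi'(\pi_r)$. So $\mathbb E[Y(a)]$ moves with velocity proportional to $\sum_ry_r/\chi'(\pi_r)$. This rational function has a pole along $\pi_1=\pi_2$, and so is generically nonzero. The outcome law in the other arm is unchanged, so $\psi$ moves. ∎

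### D.3. Part (iii)

Condition on the arm and on $C$. Let $\mathbf D=\operatorname{diag}(\pi)$,
$$\mathbf P_{jk}=\mathbb E[q_jq_k^\top]=\mathbf M_j\mathbf D\mathbf M_k^\top,\qquad \mathcal T=\mathbb E[q_1\otimes q_2\otimes q_3].$$
We have $\mathbf M_k^\top\mathbf P_{jk}^{-1}\mathbf M_j=\mathbf D^{-1}$. Hence the matrix with entries
$$\mathbf S_{il}=\sum_{j,k,i',j'}\mathcal T_{ijk}\,(\mathbf P_{12}^{-1})_{ji'}\,(\mathbf P_{23}^{-1})_{kj'}\,\mathcal T_{i'j'l}$$
equals $\mathbf M_1\mathbf M_3^\top$, and $\mathbf H=\mathbf S\mathbf P_{13}^{-1}$ equals $\mathbf M_1\mathbf D^{-1}\mathbf M_1^{-1}$.

The product $\delta=\det\mathbf P_{12}\det\mathbf P_{13}\det\mathbf P_{23}$ is positive. Both $\delta$ and $\delta\mathbf H$ are polynomials of degree at most $3R$ in the moments. Put $\omega=\delta^{R-1}$. For $0\le k\le R-1$, the quantities
$$\omega\,e_k(1/\pi)\qquad\text{and}\qquad\omega\,(\mathbf H^k\,\mathbb E[q_1])_2=\omega\sum_r\pi_r^{1-k}\mu_r$$
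are then polynomials of degree at most $3R(R-1)+1$. Here $e_k(1/\pi)$ is the sum of the principal minors of $\mathbf H$ of order $k$. The means of these quantities over $C$ are identified.

Since $\sum_r\pi_r=1$, we have $e_R(1/\pi)=e_{R-1}(1/\pi)$. The first family therefore gives the unordered entries of $\pi$. The second is a Vandermonde system for the numbers $\mathbb E[\omega\mu_r]$, which give the labels as before. ∎

## Appendix E. Proof of Theorem 4.1

Since $|\psi|<s<1$, we have $2\mathbb E_w[s]>\psi^2+\mathbb E_w[s^2]=u$. Hence
$$|\psi|\le2|\ell|/u,\quad\text{with strict inequality if }\psi\ne0 .\tag{8}$$
So, with probability tending to one, neither truncation is active. Then $\hat\psi$ is a smooth function of sample means and solves $\mathbb P_n\phi(O;\hat\psi)=0$. By (1), $\mathbb E[\partial_\psi\phi]=-2\psi\,\mathbb E[w(s^2-\psi^2)]$, which is nonzero. The delta method gives the limit law.

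*Uniqueness.* With three binary proxies, the law of one unit is a point of $\mathbb R^7$. The map from $(\pi,\alpha,\Delta)$ to this law has a smooth inverse on the admissible region. Indeed $t=D_1/D_0$ gives $\pi$, the relation $\Delta_1^2=c_{12}c_{13}/(tc_{23})$ and its analogues give $\Delta$, and the means give $\alpha$. So the pairs of laws fill an open subset of $\mathbb R^{14}$. Those with effect $\psi$ form a 13-dimensional set $\mathcal X_\psi$, whose Zariski closure is irreducible because it is polynomially parametrized.

Functions of $O$ that are symmetric within arms correspond bijectively to polynomials on $\mathbb R^{14}$ of degree at most 12 in each arm. Let $T\neq0$ be such a polynomial that vanishes on $\mathcal X_\psi$. One of its irreducible factors vanishes there. By Lemma 2, that factor has degree at least 12 in each arm, so $T$ is irreducible. Two nonproportional irreducible polynomials have a common zero set of dimension at most 12. So $T$ is unique up to scale.

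*Efficiency.* By uniqueness, $L(\psi)$ is the hyperplane of symmetric vectors orthogonal to $\phi$. Tilts of the form (3) realize every small perturbation of total mass zero within this hyperplane. Changing $\psi$ moves the law transversally to it, because $\mathbb E[\partial_\psi\phi]\ne0$. The tangent space therefore consists of all symmetric mean-zero functions, and it contains the influence function of $\hat\psi$. The estimator is regular, being a smooth function of sample means that returns $\psi$ at every nearby law of the model. Hence it is efficient. ∎

## Appendix F. Proof of Theorem 4.2

*Upper bound.* Let $\xi=\max_k|\mathbb P_nS_k-\mathbb ES_k|$, so that $\mathbb E\xi\lesssim n^{-1/2}$. On $\mathcal M$, the weight $w$ is bounded below and $s-|\psi|\ge2\epsilon$. So $u$ and $u^2-4v$ are bounded below, and $|\ell|\asymp|\psi|$.

There is therefore a constant $\xi_0>0$ such that, on the event $\xi\le\xi_0$,
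$$|\hat\lambda-\psi^2|+|\hat\ell-\ell|+|\hat\ell/\hat u-\ell/u|\lesssim\xi .$$
The complementary event contributes $O(n^{-1/2})$ to the risk, by Markov's inequality.

On the event $\xi\le\xi_0$, the truncation gives $|\hat\psi|\lesssim|\psi|+\xi$. Hence
$$|\hat\psi-\psi|\lesssim|\psi|+\xi .\tag{9}$$
Now let $\psi\ne0$. The square root in $\hat\psi$ is within $O(\xi/|\psi|)$ of $|\psi|$. By (8), both truncation levels are at least $|\psi|-O(\xi)$. The sign can be wrong only if $|\psi|\lesssim\xi$, and then (9) gives an error of $O(\xi)$. So $|\hat\psi-\psi|\lesssim\xi/|\psi|$ as well. Taking expectations in the two bounds proves the claim.

*Lower bound.* Take binary proxies, and let $p(\psi,\eta)$ be the law of $O$ given $\eta$. Let $G$ be uniform on a small box. Choose the box and $x_0$ so that, for $0\le\psi\le2x_0$, the constraints of $\mathcal M$ hold and all cell probabilities are bounded below. Expand
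$$p(\psi,\eta)=p_0(\eta)+\psi\,p_1(\eta)+\psi^2p_2(\psi,\eta),$$
where $p_0,p_1,p_2$ are vectors of polynomials.

Let $\iota$ be the map on $\eta$ induced by applying (4) in both arms. Then $p(-\psi,\iota\eta)=p(\psi,\eta)$. So the coordinates of $p_0$ are even under $\iota$, and those of $p_1$ are odd. Their spans meet only in zero as spaces of polynomials, and hence also as subspaces of $L^2(G)$. By the Riesz representation on the direct sum of these spans, there is a polynomial $h$ with
$$\int p_0\,h\,dG=0,\qquad\int p_1\,h\,dG=-\int p_1\,dG .$$
Summing the coordinates of the first equation gives $\int h\,dG=0$.

Let $\delta=c\min\{x,(x\sqrt n)^{-1}\}$ for a small constant $c$. Set
$$\psi'=x+\delta,\qquad dG'=\{1+(\delta/\psi')h\}\,dG .$$
This is a probability law, since $\delta/\psi'\le c$. It satisfies
$$\int p_0\,dG'=\int p_0\,dG,\qquad \psi'\!\int p_1\,dG'=x\int p_1\,dG .$$
The laws of $O$ under $(\psi',G')$ and $(x,G)$ therefore differ by
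$$\int\{\psi'^2p_2(\psi',\eta)-x^2p_2(x,\eta)\}\,dG+\delta\psi'\!\int p_2(\psi',\eta)\,h\,dG=O(x\delta).$$
Their $\chi^2$ divergence is $O(x^2\delta^2)=O(c^2/n)$. For small $c$, the laws of $n$ strata are then within total variation distance $1/2$. The two effects lie in $[x,2x]$ and differ by $\delta$, so Le Cam's two-point argument gives a risk of order at least $\delta$. Taking $x=\min(x_0,n^{-1/4})$ gives the minimax rate. ∎
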